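# The Price of an Unknown Path Length in Linear Bandits with Adaptive Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising platform rarely knows how far user preferences will drift, and its eligible ads depend on what it has shown and on how users responded. We study this situation in a $d$-dimensional linear bandit with horizon $T$, adaptive decision sets, and an oblivious parameter path of unknown length $P$. We determine the trade-off between a policy's worst-case regret $B$ on stationary instances and its dynamic regret at every $P$. If decision sets can depend on past rewards, the optimal regret is $B+dT\sqrt{P/B}$. If they depend only on past actions, as under frequency caps, it is $B+(dT)^{2/3}P^{1/3}+dTP/B$. Both rates, truncated at $T$, are tight in all four parameters up to logarithmic factors. In the first model, no policy attains the $T^{2/3}P^{1/3}$ rate at two polynomially separated path lengths. In the second, one policy is minimax optimal for all $P\le dT^{1/4}$, and this threshold is sharp. In neither model can a policy have sublinear regret for every sublinear path length, so Bandit-over-Bandit guarantees do not extend to adaptive decision sets.

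## 1. Introduction

Ad serving and treatment assignment require repeated choices from a menu that the decision maker partly shapes. An ad leaves the menu when it reaches a frequency cap, and a campaign may be retargeted after a run of clicks. Linear bandits model such problems through a decision set $\mathcal A_t\subset\mathbb R^d$ and a mean reward $\langle a,\theta_t\rangle$ for each $a\in\mathcal A_t$. When preferences drift, performance is measured by dynamic regret against the best feasible action of each round. Drift is measured by the path length $P_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2$.

Cheung et al. (2022) proved a lower bound of order $(dT)^{2/3}P_T^{1/3}$. Hu et al. (2026) obtained $\widetilde O(d\sqrt T+d^{5/6}T^{2/3}P_T^{1/3})$ for an oblivious parameter path and decision sets that may depend on the whole history. Their algorithm takes $P_T$ as an input, although a practitioner would seldom have it.

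In other models this input is unnecessary. Optimal adaptation to the amount of change is possible for multi-armed bandits (Auer et al. 2019), stochastic contexts (Chen et al. 2019), and linear bandits with a fixed decision set (Wei and Luo 2021). For changing decision sets, the standard tool is Bandit-over-Bandit (BOB), whose guarantees include a term of order $T^{3/4}$ (Cheung et al. 2022, Zhao et al. 2020). Hu et al. remark, without proof, that BOB can also remove the tuning from their method. We ask what can be achieved in their model when $P_T$ is unknown.

**Our contributions.** Hu et al. motivate adaptive decision sets by two kinds of eligibility rules: those driven by past serving decisions and those driven by observed feedback. We show that the two kinds lead to different answers, and we find both. Let $B$ be a policy's worst-case regret on stationary instances, and let $P$ be an unknown bound on $P_T$.

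- **Feedback-driven decision sets.** Theorems 1 and 2 show that the best regret attainable simultaneously for all $P$ is
$$\widetilde\Theta\Big(\min\Big\{T,\;B+dT\sqrt{P/B}\Big\}\Big).$$
A policy that attains the minimax rate at $P_0$ loses a factor $(P/P_0)^{1/6}$ at larger $P$, until its regret becomes linear.

- **Action-driven decision sets.** Theorems 3 and 4 show that the answer is
$$\widetilde\Theta\Big(\min\Big\{T,\;B+(dT)^{2/3}P^{1/3}+dTP/B\Big\}\Big).$$
One policy is therefore minimax optimal throughout $0\le P\le dT^{1/4}$. Beyond this range, plain frequency caps force a polynomial loss. They also rule out every guarantee of the BOB type. The remark of Hu et al. thus fails for adaptive decision sets, though their theorems are unaffected.

The key question is whether the learner can detect that its predictions are wrong more cheaply than it can correct them. A feedback-driven rule can prevent this by offering only actions orthogonal to the posterior mean of the drift. The history then has *exactly* the law it would have without drift. An action-driven rule cannot react to rewards that the learner sets aside. We use such rewards in a quadratic test that pools evidence over many windows, each too short for estimation.

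With $P$ known, our first algorithm attains $\widetilde O(d\sqrt T+(dT)^{2/3}P^{1/3})$ without a CORRAL master. This closes the $d^{1/6}$ gap left by Hu et al. and removes their aggregation layer.

**Related work and positioning.** The closest lower bound is due to Marinov and Zimmert (2021), who rule out adaptation to the number of switches against an adaptive adversary. We use their idea of charging exploration to a regret budget. In their construction, switch times react to the learner, and the budget must hold against a fixed arm in switching environments. Here the path is fixed in advance, and the budget is required only on stationary instances. Khamaru et al. (2021) and Jin (2026) build hard adaptive designs from a running estimate or posterior, for stationary inference and regret respectively.

Our base algorithm combines staged elimination (Chu et al. 2011), randomly sampled layers (Lykouris et al. 2018), and inverse-gap exploration with a regression oracle (Foster and Rakhlin 2020). It needs a dynamic regression bound of order $d^{1/3}T^{1/3}P^{2/3}$, a rate due to Li et al. (2026), following Baby and Wang (2021). That bound, inserted in the reduction of Foster et al. (2020), would also give the known-$P$ rate above. We include a short proof for the square loss, using temporal features in the spirit of Zhang et al. (2023). Foster et al. (2019) used quadratic estimates of prediction error for model selection with i.i.d. contexts. Our test must handle arbitrary designs and a moving parameter.

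**Organization.** Section 2 sets up the model. Sections 3 and 4 treat feedback-driven and action-driven decision sets, and Section 5 concludes. The appendices contain supporting lemmas.

## 2. Problem Setting

Throughout, $d\ge3$, $T\ge d^2$, and $\lambda:=\log_2(4T)$. Vector norms are Euclidean, and $\mathbb B$ is the unit ball of $\mathbb R^d$. The letters $c,C$ denote positive universal constants that may change between occurrences. In round $t$, the learner sees a nonempty compact set $\mathcal A_t\subseteq\mathbb B$, plays $a_t\in\mathcal A_t$, and observes $r_t$. All rules and selections are taken to be measurable.

**Assumption 1 (Oblivious path and bounded rewards).** The parameters $\theta_1,\dots,\theta_T\in\mathbb B$ and the reward distributions $\nu_t(\cdot\mid a)$ are fixed in advance. Each $\nu_t(\cdot\mid a)$ is supported on $[-1,1]$ and has mean $\langle a,\theta_t\rangle$. Given $a_t$ and everything preceding it, $r_t$ has law $\nu_t(\cdot\mid a_t)$.

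The maps $a\mapsto(1,a)/\sqrt2$, $\theta\mapsto(1,\theta)/\sqrt2$ and $r\mapsto(1+r)/2$ carry our lower bounds to the $[0,1]$-valued model of Hu et al., using one extra dimension.

**Definition 1.** Let $\mathcal H_{t-1}=(a_1,r_1,\dots,a_{t-1},r_{t-1})$. An instance is *feedback-driven* (class $\mathsf F$) if each $\mathcal A_t$ is a function of $\mathcal H_{t-1}$. It is *action-driven* (class $\mathsf A$) if each $\mathcal A_t$ is a function of $(a_1,\dots,a_{t-1})$. We call these functions the *rule* of the instance.

Oblivious sequences of decision sets belong to $\mathsf A$, and $\mathsf A\subset\mathsf F$. Randomized rules are covered by conditioning on their seed.

*Dynamic regret.* Let $a_t^\star$ maximize $\langle a,\theta_t\rangle$ over the realized set $\mathcal A_t$. The *gap* of an action $a$ is $\langle a_t^\star-a,\theta_t\rangle$. As in Hu et al.,
$$\operatorname{Reg}_T(\pi):=\mathbb E\sum_{t=1}^T\langle a_t^\star-a_t,\theta_t\rangle\le 2T.$$
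For $\mathsf X\in\{\mathsf F,\mathsf A\}$, let $R^{\mathsf X}_\pi(P)$ be the supremum of $\operatorname{Reg}_T(\pi)$ over instances in $\mathsf X$ with $P_T\le P$. This function is nondecreasing in $P$. Write
$$R_\star(P):=d\sqrt T+(dT)^{2/3}P^{1/3}.$$

*Block notation.* For $S\in[T]$, let $\mathcal I_1,\dots,\mathcal I_S$ partition $[T]$ into consecutive blocks of length at most $2T/S$. Our lower bounds use rewards in $\{\pm1\}$. Consider two such instances with the same rule and with all means in $[-\frac12,\frac12]$. The Kullback–Leibler divergence between rewards with means $\mu,\mu'$ is at most $\frac43(\mu-\mu')^2$. By the chain rule and Pinsker's inequality, the laws of the history satisfy
$$\mathrm{TV}(\mathbb P,\mathbb P')^2\le\tfrac23\,\mathbb E\sum_{t=1}^T\langle a_t,\theta_t-\theta_t'\rangle^2. \tag{1}$$

*Dyadic notation.* A dyadic interval has the form $\{m2^i+1,\dots,(m+1)2^i\}$. For $s\in[T]$, the binary expansion of $s-1$ partitions $[s-1]$ into a family $\mathcal J(s)$ of at most $\lambda-1$ dyadic intervals.

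Suppose $v_1,\dots,v_N$, with $N\le T$, has path length at most $P$ and diameter at most $2$. For dyadic $J\subseteq[N-1]$, put $c_J:=\sum_{i\in J}(v_{i+1}-v_i)$. Then
$$v_s=v_1+\sum_{J\in\mathcal J(s)}c_J,\qquad \sum_J\|c_J\|^2\le\lambda P\min\{P,2\}. \tag{2}$$
Indeed, $\|c_J\|\le\min\{P,2\}$. Also $\sum_J\|c_J\|\le\lambda P$, because dyadic intervals of equal length are disjoint.

## 3. Linear Bandits with Feedback-Driven Decision Sets

*Algorithmic idea.* The algorithm filters the decision set through levels of increasing accuracy. Level $\ell$ aims for accuracy $2^{-\ell}$ and is sampled just often enough to spend regret of order $B$. Each level has its own regression forecaster. Coarse levels, where mistakes are expensive, receive few examples, and this keeps their cumulative prediction error small under drift.

We use two tools from Appendix A. A *design* on a set $\mathcal A$ is a finitely supported distribution $p$ on $\mathcal A$ such that
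$$\max_{a\in\mathcal A}\langle a,v\rangle^2\le d\,\mathbb E_{a\sim p}\langle a,v\rangle^2\quad\text{for all }v\in\mathbb R^d. \tag{3}$$
Designs exist by Lemma 4. The *forecaster* of Lemma 5 predicts rewards and needs no knowledge of $P$.

**Algorithm 1 (Randomized cascade with budget $B\in[1,T]$).** Set $L=\lceil\log_2(T/B)\rceil$, $\delta_\ell=2^{-\ell}$, and $q_\ell=B/(4T\delta_\ell)$. Start one forecaster for each level $0\le\ell<L$. In round $t$:

1. Set $\mathcal A_t^0=\mathcal A_t$. For $\ell=0,\dots,L-1$, let $p_t^\ell$ be a design on $\mathcal A_t^\ell$ and let $f_t^\ell$ be the prediction function of forecaster $\ell$. Compute
$$\widehat\theta_t^\ell\in\arg\min_{\theta\in\mathbb B}\mathbb E_{a\sim p_t^\ell}\big(f_t^\ell(a)-\langle a,\theta\rangle\big)^2,$$
$$\mathcal A_t^{\ell+1}=\Big\{a\in\mathcal A_t^\ell:\ \langle a,\widehat\theta_t^\ell\rangle\ge\max_{a'\in\mathcal A_t^\ell}\langle a',\widehat\theta_t^\ell\rangle-2\delta_\ell\Big\}.$$
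2. Draw the type of the round independently of the past. For each $\ell<L$, it is a *training round* of level $\ell$ with probability $q_\ell$, and an *audit round* of level $\ell$ with probability $q_\ell$. In either case, play $a_t\sim p_t^\ell$. With the remaining probability, play an element of $\mathcal A_t^L$ chosen by a fixed selection rule.
3. On a training round of level $\ell$, give $(a_t,r_t)$ to forecaster $\ell$.

The probabilities are valid because $2\sum_{\ell<L}q_\ell<2^LB/(2T)<1$. Audit rewards are not used until Section 4.

Let $e_t^\ell(a):=\langle a,\theta_t-\widehat\theta_t^\ell\rangle$, and let $\mathcal U_\ell$ be the set of audit rounds of level $\ell$. Define the truncated error
$$\Psi_\ell(\zeta):=\sum_{t\in\mathcal U_\ell,\ t\le\zeta}\min\{e_t^\ell(a_t)^2,\delta_\ell^2\}.$$
Lemma 1 reduces regret to these errors.

**Lemma 1.** *Run Algorithm 1 on an instance in $\mathsf F$ with $P_T\le P$. For every $\rho\ge0$ and every stopping time $\zeta\le T$,*
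$$\mathbb E\sum_{t\le\zeta}\langle a_t^\star-a_t,\theta_t\rangle\le8\lambda B+8\rho T+\frac{32dT}{B}\sum_{\ell<L:\ \delta_\ell>\rho}\mathbb E\,\Psi_\ell(\zeta). \tag{4}$$
*For every $\ell<L$,*
$$\mathbb E\sum_{t\in\mathcal U_\ell}e_t^\ell(a_t)^2\le C\lambda\big(d+(d\,q_\ell T P^2)^{1/3}\big). \tag{5}$$
*If the algorithm is started afresh at a later round, both bounds hold conditionally on the past.*

*Proof.* Fix $t$ and condition on the past. Let $\bar e_\ell:=\max_{a\in\mathcal A_t^\ell}|e_t^\ell(a)|$, and call a level $\ell<L$ *bad* if $\bar e_\ell>\delta_\ell$.

We claim that if none of the levels $0,\dots,\ell-1$ is bad, then $a_t^\star\in\mathcal A_t^\ell$ and every action in $\mathcal A_t^\ell$ has gap at most $8\delta_\ell$. This is clear for $\ell=0$. Suppose $a_t^\star\in\mathcal A_t^\ell$ and level $\ell$ is not bad. The estimated reward of $a_t^\star$ is then within $2\delta_\ell$ of the largest estimate, so $a_t^\star$ survives. Every survivor has gap at most $4\delta_\ell=8\delta_{\ell+1}$. The claim follows by induction.

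The sets are nested. Hence an action in $\mathcal A_t^\ell$ has gap at most $8\delta_\ell+8\delta_m$, where $m$ is the first bad level, and the second term is absent if no level is bad. The conditional expected gap of $a_t$ is therefore at most
$$\sum_{\ell<L}16q_\ell\delta_\ell+8\delta_L+8\rho+\sum_{\ell<L:\ \delta_\ell>\rho}8\delta_\ell\mathbf 1\{\ell\text{ is bad}\}.$$
The first two terms total at most $(4L+8)B/T\le8\lambda B/T$.

If $\ell$ is bad, then $\min\{e_t^\ell(a)^2,\delta_\ell^2\}\ge(\delta_\ell/\bar e_\ell)^2e_t^\ell(a)^2$ on $\mathcal A_t^\ell$. By (3), the mean of the right side under $p_t^\ell$ is at least $\delta_\ell^2/d$. Thus
$$8\delta_\ell\mathbf 1\{\ell\text{ is bad}\}\le\frac{32dT}{B}\;q_\ell\,\mathbb E_{a\sim p_t^\ell}\min\{e_t^\ell(a)^2,\delta_\ell^2\}.$$
The event $\{t\le\zeta\}$ is determined before round $t$. Multiplying by its indicator and summing proves (4).

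For (5), note that $\langle\cdot,\widehat\theta_t^\ell\rangle$ is the $L_2(p_t^\ell)$ projection of $f_t^\ell$ onto a convex set containing $\langle\cdot,\theta_t\rangle$. Hence
$$\mathbb E_{a\sim p_t^\ell}\,e_t^\ell(a)^2\le\mathbb E_{a\sim p_t^\ell}\big(f_t^\ell(a)-\langle a,\theta_t\rangle\big)^2.$$
Training and audit rounds are equally likely, and the noise is conditionally centered. So the left side of (5) is at most the expected sum of
$$(f_t^\ell(a_t)-r_t)^2-(\langle a_t,\theta_t\rangle-r_t)^2$$
over training rounds of level $\ell$. The parameters of these rounds have path length at most $P$, and the expected number of these rounds is at most $q_\ell T$. Lemma 5 and Jensen's inequality give (5). Nothing in the argument depends on the starting round. ∎

Theorem 1 follows by choosing the cutoff $\rho$, which appears only in the analysis.

**Theorem 1.** *Let $B\in[d\sqrt T,T]$ and let $\pi$ be Algorithm 1. For all $P\ge0$,*
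$$R_\pi^{\mathsf F}(P)\le C\lambda^2\big(B+dT\sqrt{P/B}\big).$$

*Proof.* Take $\zeta=T$ and $\rho=d\sqrt{P/B}$. If $\delta_\ell>\rho$, then
$$(d\,q_\ell TP^2)^{1/3}\le(dBP^2/\delta_\ell)^{1/3}\le\sqrt{BP}.$$
By (4), (5) and $L\le\lambda$, the regret is at most
$$8\lambda B+8dT\sqrt{P/B}+C\lambda^2\,\frac{dT}{B}\big(d+\sqrt{BP}\big).$$
Finally, $d^2T/B\le B$. ∎

**Remark 1 (Known path length).** Taking $B=\min\{T,R_\star(P)\}$ gives regret $O(\lambda^2\min\{T,R_\star(P)\})$. By Lemma 6, $\min\{T,R_\star(P)\}$ is therefore the minimax rate in both classes. The classes differ only when $P$ is unknown.

The next theorem shows that no policy improves on Theorem 1, at any $P$, by more than logarithmic factors.

**Theorem 2.** *Let $\pi$ be any policy and let $B:=R_\pi^{\mathsf F}(0)$. Then $B\ge d\sqrt T/10$, and for all $P\ge0$,*
$$R_\pi^{\mathsf F}(P)\ge c\min\big\{T,\ B+dT\sqrt{P/B}\big\}.$$

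*Proof.* The first claim follows from Lemma 6. Since $R^{\mathsf F}_\pi(P)\ge B$, it suffices to prove $R^{\mathsf F}_\pi(P)\ge cT\min\{1,d\sqrt{P/B}\}$ for $P>0$. Let $k=\lfloor(d-1)/2\rfloor\ge d/4$, and work in $\mathbb R\times(\mathbb R^2)^k$. Set
$$\Delta=\tfrac1{384}\min\{1,k\sqrt{P/B}\},\qquad S=\lceil192\Delta B/k^2\rceil,\qquad\epsilon=\Delta/\sqrt{2k}.$$
Since $B\le2T$, we have $S\le T$.

*Parameters.* Rewards lie in $\{\pm1\}$. The stationary instance has parameter $\theta^0=(-\Delta/8,0)$. The drifting instances have parameter $\theta^0+(0,U_j)$ on block $\mathcal I_j$. Here $U_1,\dots,U_S$ are drawn before the interaction, independently and uniformly from $\{\pm\epsilon\}^{2k}$. Since $\|U_j\|=\Delta$, every realization has path length at most
$$2\Delta(S-1)\le384\Delta^2B/k^2\le P.$$

*Rule.* All these instances use the same rule. For $t\in\mathcal I_j$ and $u\in\{\pm\epsilon\}^{2k}$, define
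$$\Lambda_t(u)=\prod_{s\in\mathcal I_j,\ s<t}\big(1+r_s\langle a_s,\theta^0+(0,u)\rangle\big),\qquad m_t=\frac{\sum_uu\,\Lambda_t(u)}{\sum_u\Lambda_t(u)}.$$
Write $m_t^i\in\mathbb R^2$ for the $i$th coordinate pair of $m_t$, and select a unit vector $z_t^i\in\mathbb R^2$ orthogonal to it. Set
$$\mathcal A_t=\{0\}\cup\Big\{\tfrac1{\sqrt2}\Big(1,\tfrac{\sigma_1z_t^1}{\sqrt k},\dots,\tfrac{\sigma_kz_t^k}{\sqrt k}\Big):\ \sigma\in\{\pm1\}^k\Big\}.$$
This set is a function of $\mathcal H_{t-1}$ alone.

*The drift is invisible.* Let $\mathbb P_0$ be the law of the history in the stationary instance. Let $\mathbb Q$ be the joint law of $U$ and the history in the drifting instances. Neither the policy nor the rule involves $U$, so Bayes' formula gives $\mathbb E_{\mathbb Q}[U_j\mid\mathcal H_{t-1},a_t]=m_t$ for $t\in\mathcal I_j$. Every feasible action is orthogonal to $(0,m_t)$. Therefore
$$\mathbb E_{\mathbb Q}[r_t\mid\mathcal H_{t-1},a_t]=\langle a_t,\theta^0\rangle\le0. \tag{6}$$
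The law of a binary reward is determined by its mean. By induction on $t$, the history has law $\mathbb P_0$ under $\mathbb Q$.

Let $N_j$ count the nonzero actions played in $\mathcal I_j$. Each has gap $\Delta/(8\sqrt2)$ in the stationary instance, so
$$\sum_j\mathbb E_{\mathbb Q}N_j=\sum_j\mathbb E_0N_j\le12B/\Delta. \tag{7}$$

*Good actions remain feasible.* Fix $t\in\mathcal I_j$ and $i\in[k]$. Let $u,u'$ be realizations of $U$ that differ only in the sign of the second coordinate of the pair $U_j^i$. For every unit vector $z\in\mathbb R^2$,
$$|\langle z,u_j^i\rangle|+|\langle z,{u'}_j^{\,i}\rangle|=2\epsilon\|z\|_\infty\ge\Delta/\sqrt k.$$
Let $\mathbb P_u,\mathbb P_{u'}$ be the corresponding laws of the history. Integrating against their minimum yields
$$\mathbb E_u|\langle z_t^i,u_j^i\rangle|+\mathbb E_{u'}|\langle z_t^i,{u'}_j^{\,i}\rangle|\ge\frac\Delta{\sqrt k}\big(1-\mathrm{TV}(\mathbb P_u,\mathbb P_{u'})\big).$$
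The two instances have different means only for nonzero actions in $\mathcal I_j$, and there the difference is at most $\Delta/k$. By (1), the total variation distance is at most $(\Delta/k)\sqrt{\mathbb E_uN_j}$. Averaging over $u$ and using Jensen's inequality gives
$$\mathbb E_{\mathbb Q}|\langle z_t^i,U_j^i\rangle|\ge\frac{\Delta}{2\sqrt k}(1-\eta_j),\qquad\eta_j:=\frac\Delta k\sqrt{\mathbb E_{\mathbb Q}N_j}.$$
The benchmark may choose the signs $\sigma_i$ freely, so
$$\mathbb E_{\mathbb Q}\langle a_t^\star,\theta_t\rangle\ge\frac1{\sqrt2}\Big(\frac1{\sqrt k}\sum_{i=1}^k\mathbb E_{\mathbb Q}|\langle z_t^i,U_j^i\rangle|-\frac\Delta8\Big)\ge\frac\Delta{\sqrt2}\Big(\frac38-\frac{\eta_j}2\Big).$$
By Cauchy–Schwarz, (7), and the choice of $S$,
$$\sum_j|\mathcal I_j|\,\eta_j\le2T\sqrt{\frac{12\Delta B}{Sk^2}}\le\frac T2.$$
The benchmark thus earns at least $\Delta T/(8\sqrt2)$ in expectation, while by (6) the learner earns at most zero. Some realization of $U$, which is a deterministic path, has regret at least $\Delta T/12$. ∎

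For $d=3$, this construction offers only three actions per round.

**Corollary 1.** *Suppose $R^{\mathsf F}_\pi(P_0)\le\kappa(dT)^{2/3}P_0^{1/3}$ for some $P_0>0$. Then for all $P\ge0$,*
$$R^{\mathsf F}_\pi(P)\ge c\min\big\{T,\ \kappa^{-1/2}(P/P_0)^{1/6}\,(dT)^{2/3}P^{1/3}\big\}.$$

*Proof.* Use $B\le R_\pi^{\mathsf F}(P_0)$ in the term $dT\sqrt{P/B}$ of Theorem 2. ∎

## 4. Linear Bandits with Action-Driven Decision Sets

An action-driven rule can react to rewards indirectly, since actions reveal what the learner has seen. The audit rewards of Algorithm 1, however, never influence an action. We use them to decide when the budget should be doubled.

*Algorithmic idea.* Let $t_1<\dots<t_N$ be the audit rounds of level $\ell$ so far. The *log* of that level consists of
$$b_s:=\big(a_{t_s},\langle a_{t_s},\widehat\theta^\ell_{t_s}\rangle\big)\in\mathbb R^{d+1},\qquad y_s:=r_{t_s}-\langle a_{t_s},\widehat\theta_{t_s}^\ell\rangle,\qquad s\in[N].$$
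Then $y_s=x_s+\xi_s$, where $\xi_s$ is the reward noise and
$$x_s:=e^\ell_{t_s}(a_{t_s})=\langle b_s,v_s\rangle,\qquad v_s:=(\theta_{t_s},-1). \tag{8}$$
Because the prediction is included as a feature, the sequence $(v_s)$ has path length at most $P$, however much the estimates move. Each of $\|b_s\|^2$, $\|v_s\|^2$, $|x_s|$ and $|\xi_s|$ is at most $2$, as is the diameter of $(v_s)$.

For $n\in[T]$, split $[N]$ into $\lceil N/n\rceil$ consecutive windows of size at most $n$. For a window $\mathcal I$, let $\Pi_{\mathcal I}$ be the orthogonal projector onto $\{(\langle b_s,v\rangle)_{s\in\mathcal I}:v\in\mathbb R^{d+1}\}$. Let $\Pi_n$ be the block-diagonal matrix with these blocks, so that $\operatorname{tr}\Pi_n\le2d\lceil N/n\rceil$.

We want to know whether $\|\Pi_nx\|^2$ is large. The statistic $y^\top\Pi_ny$ is biased by the unknown noise variances. Deleting the diagonal of $\Pi_n$ removes this bias but can also remove the signal. Lemma 2 restores the signal through off-diagonal entries, with a loss that does not depend on $d$.

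**Lemma 2.** *From $b_1,\dots,b_N$ and an orthogonal projector $\Pi$ on $\mathbb R^N$, one can compute a symmetric matrix $W$ with zero diagonal such that $\|W\|_{\rm op}\le2$ and $\|W\|_F\le3\sqrt{\operatorname{tr}\Pi}$. Moreover, for every $P\ge0$ and every $x$ of the form (8) with path length at most $P$,*
$$x^\top Wx\ge\|\Pi x\|^2-8\lambda^2(1+P),\qquad\|Wx\|\le\|\Pi x\|+4\sqrt{\operatorname{tr}\Pi}.$$

*Proof.* Let $D$ be the diagonal part of $\Pi$, so $0\preceq D\preceq I$. Let $\Phi$ be the matrix with rows
$$\phi_s=\sqrt{\frac{D_{ss}}{2\lambda}}\;\Big(b_s,\ \big(b_s\mathbf 1\{J\in\mathcal J(s)\}\big)_J\Big),$$
where $J$ ranges over the dyadic intervals in $[N-1]$. Then $\|\phi_s\|\le1$. Define
$$G=I-(I+\Phi\Phi^\top)^{-1},\qquad M=2(G-\operatorname{diag}G)-I,\qquad W=\Pi+D^{1/2}MD^{1/2}.$$
Since $M_{ss}=-1$, the diagonal of $W$ vanishes.

We have $0\preceq G\preceq I$. The inequality $(A^{-1})_{ss}\ge1/A_{ss}$ for $A\succ0$ gives $G_{ss}\le\frac12$. Hence $-2I\preceq M\preceq I$, and so $\|W\|_{\rm op}\le2$. Also,
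$$\|W\|_F\le\|\Pi\|_F+2\|D^{1/2}\|_F=3\sqrt{\operatorname{tr}\Pi},$$
$$\|Wx\|\le\|\Pi x\|+2\|D^{1/2}x\|\le\|\Pi x\|+4\sqrt{\operatorname{tr}\Pi}.$$

Put $z=D^{1/2}x$ and $w=\sqrt{2\lambda}\,(v_1,(c_J)_J)$. By (2), $z=\Phi w$ and $\|w\|^2\le2\lambda(2+2\lambda P)\le4\lambda^2(1+P)$. Furthermore,
$$z^\top(I-G)z=w^\top\Phi^\top(I+\Phi\Phi^\top)^{-1}\Phi w\le\|w\|^2.$$
Using $G_{ss}\le\frac12$ again, we get $z^\top Mz\ge2z^\top Gz-2\|z\|^2\ge-2\|w\|^2$. The result follows from $x^\top Wx=\|\Pi x\|^2+z^\top Mz$. ∎

Let $W_n$ be the matrix obtained from $\Pi_n$. Put $\tau_n:=C_0\lambda\sqrt{d\lceil N/n\rceil}$, where $C_0$ is a sufficiently large universal constant. A log *raises an alarm at tolerance $h$* if
$$y^\top W_ny>\tau_n+h\quad\text{for some }n\in[T].$$

**Algorithm 2 (Audited cascade with initial budget $B$).** Proceed in phases $j=0,1,\dots$

1. Set $B_j=\min\{2^jB,T\}$ and $h_j=B_j^2/(dT)$. Start Algorithm 1 afresh with budget $B_j$, the same value of $T$, and empty logs.
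2. After each audit round, test the log that was just extended. If it raises an alarm at tolerance $h_j$, end the phase.

A phase with $B_j=T$ has no audit rounds, so there are at most $\lambda$ phases. Lemma 3 states what each outcome of the test certifies.

**Lemma 3.** *Fix $h\ge d$, $\delta\in(0,1]$, and a log of length $N\in[T]$. Suppose that $(b_s,v_s)_{s\le N}$ is deterministic, that $(v_s)$ has path length at most $P$, and that the $\xi_s$ are independent and centered. With probability at least $1-T^{-4}$, both of the following hold.*

*(a) If the log raises an alarm at tolerance $h$, then $\|x\|^2\ge2h/5$.*

*(b) If it does not, then $\sum_s\min\{x_s^2,\delta^2\}\le C\lambda^2\big(h+P+(d\delta NP)^{1/3}\big)$.*

*Proof.* For each $n$,
$$y^\top W_ny-x^\top W_nx=2\xi^\top W_nx+\xi^\top W_n\xi.$$
The last term is centered because $W_n$ has zero diagonal. The Hanson–Wright inequality (Rudelson and Vershynin 2013) bounds the probability that its absolute value exceeds $u$ by
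$$2\exp\big(-c\min\{u^2/\|W_n\|_F^2,\ u/\|W_n\|_{\rm op}\}\big).$$
Apply Hoeffding's inequality to the linear term and take a union bound over $n\in[T]$. With probability at least $1-T^{-4}$, for all $n$,
$$|y^\top W_ny-x^\top W_nx|\le C\sqrt\lambda\big(\|W_nx\|+\|W_n\|_F\big)+C\lambda\le\tfrac12\|\Pi_nx\|^2+\tau_n. \tag{9}$$
The second inequality uses Lemma 2 and $\alpha\beta\le(\alpha^2+\beta^2)/2$, and it determines $C_0$. Assume (9) from now on.

An alarm implies $h<x^\top W_nx+\frac12\|\Pi_nx\|^2\le\frac52\|x\|^2$ for some $n$. This proves (a).

If there is no alarm, then (9) and Lemma 2 give, for all $n$,
$$\tfrac12\|\Pi_nx\|^2\le h+2\tau_n+8\lambda^2(1+P). \tag{10}$$
Consider a window $\mathcal I$ with first index $i$ and path length $P_{\mathcal I}$. For $s\in\mathcal I$,
$$|x_s-\langle b_s,v_i\rangle|=|\langle a_{t_s},\theta_{t_s}-\theta_{t_i}\rangle|\le P_{\mathcal I}.$$
Hence $\|x_{\mathcal I}\|^2\le\|\Pi_{\mathcal I}x_{\mathcal I}\|^2+nP_{\mathcal I}^2$. The truncated sum over the window is also at most $n\delta^2$, so
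$$\sum_{s\in\mathcal I}\min\{x_s^2,\delta^2\}\le\|\Pi_{\mathcal I}x_{\mathcal I}\|^2+n\min\{\delta^2,P_{\mathcal I}^2\}\le\|\Pi_{\mathcal I}x_{\mathcal I}\|^2+n\delta P_{\mathcal I}.$$
Summing over windows and using (10) and $h\ge d$,
$$\sum_s\min\{x_s^2,\delta^2\}\le C\lambda^2\big(h+P+\sqrt{dN/n}\big)+n\delta P.$$
Choose $n=\min\{T,\lceil(dN)^{1/3}(\delta P)^{-2/3}\rceil\}$, with $n=T$ if $P=0$. Then $n\delta P\le P+(d\delta NP)^{1/3}$ and $\sqrt{dN/n}\le\sqrt d+(d\delta NP)^{1/3}$. This proves (b). ∎

Theorem 3 uses part (b) to control the regret within a phase, and part (a) to control the growth of the budget.

**Theorem 3.** *Let $B\in[d\sqrt T,T]$ and let $\pi$ be Algorithm 2. For all $P\ge0$,*
$$R_\pi^{\mathsf A}(P)\le C\lambda^5\big(B+(dT)^{2/3}P^{1/3}+dTP/B\big).$$

*Proof.* Condition on everything before the start of phase $j$, and note that $h_j\ge d$. Consider the *continued run*, in which this phase ignores alarms and lasts until round $T$. It agrees with the actual run through the round $\zeta$ of the first alarm, where $\zeta=T$ if there is none.

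*Independence.* Generate each reward from $\nu_t(\cdot\mid a_t)$ using its own independent uniform variable. The round types of the continued run have fixed probabilities and can be drawn in advance. Condition on the types, on the learner's other randomness, and on the uniform variables of all non-audit rounds.

The rule reads only actions, and Algorithm 1 reads only training rewards. By induction on $t$, all decision sets, estimates and actions of the continued run are now deterministic. The audit noises remain independent and centered. Lemma 3 therefore applies to every prefix of every log, with $h=h_j$ and with $\delta=\delta_\ell$ at level $\ell$. There are at most $\lambda T\le T^2$ prefixes. So its conclusions hold for all of them on an event $\mathcal E$ of probability at least $1-T^{-2}$. We now remove this additional conditioning.

*Regret within a phase.* Take the level-$\ell$ log at time $\zeta$ and delete its last entry, if it has one. What remains is empty or raised no alarm. On $\mathcal E$, Lemma 3(b) gives
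$$\Psi_\ell(\zeta)\le1+C\lambda^2\big(h_j+P+(d\delta_\ell|\mathcal U_\ell|P)^{1/3}\big).$$
We have $\delta_\ell\,\mathbb E|\mathcal U_\ell|\le B_j/4$, and $\Psi_\ell(\zeta)\le T$ always. By Jensen's inequality,
$$\mathbb E\,\Psi_\ell(\zeta)\le C\lambda^2\big(h_j+P+(dB_jP)^{1/3}\big).$$
Apply (4) with $\rho=0$. Since $B_j\ge B\ge d\sqrt T$, the conditional expected regret of the phase is at most
$$C\lambda^3\Big(B_j+\frac{dTP}{B_j}+\frac{d^{4/3}TP^{1/3}}{B_j^{2/3}}\Big)\le C\lambda^3\Big(B_j+\frac{dTP}B+R_\star(P)\Big). \tag{11}$$

*Growth of the budget.* On $\mathcal E$, an alarm requires $\sum_{t\in\mathcal U_\ell}e_t^\ell(a_t)^2\ge2h_j/5$ for some $\ell$. By (5), $q_\ell\le1$, and Markov's inequality, the probability of an alarm in phase $j$ is at most
$$T^{-2}+\frac{C\lambda^2\big(d+(dTP^2)^{1/3}\big)}{h_j}\le\frac{C\lambda^2R_\star(P)^2}{B_j^2}.$$
A probability is at most its square root, and $B_{j+1}\le2B_j$. Hence
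$$B_{j+1}\,\mathbb P(\text{phase }j+1\text{ starts})\le C\lambda R_\star(P).$$
Multiply (11) by the probability that phase $j$ starts, and sum over the at most $\lambda$ phases. The total is at most $C\lambda^5(B+R_\star(P)+dTP/B)$. The theorem follows because $d\sqrt T\le B$. ∎

The term $dTP/B$ reflects the loss of order $P$ in Lemma 2. Theorem 4 shows that frequency caps make this loss unavoidable.

**Theorem 4.** *Let $\pi$ be any policy and let $B:=R_\pi^{\mathsf A}(0)$. Then $B\ge d\sqrt T/10$, and for all $P\ge0$,*
$$R_\pi^{\mathsf A}(P)\ge c\min\big\{T,\ B+(dT)^{2/3}P^{1/3}+dTP/B\big\}.$$

*Proof.* By Lemma 6 and $R_\pi^{\mathsf A}(P)\ge B$, it remains to prove $R^{\mathsf A}_\pi(P)\ge cT\min\{1,dP/B\}$. Let $k=d-1$ and $S=\lceil24B/k\rceil$. Since $B\ge d\sqrt T/10$, we have $S\le CB/d$.

If $S>T$, then $B\ge T/12$. If $P<3/2$, then $dTP/B\le15\sqrt T\le CB$. In both cases the claim follows from $R_\pi^{\mathsf A}(P)\ge B$. So assume $S\le T$ and $P\ge3/2$, and set
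$$m=\min\{S,\lfloor2P/3\rfloor\}\ge\min\{S,P/3\}.$$

*Instances.* Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis. There are $k$ ads, with features $(\mathbf e_0+\mathbf e_i)/\sqrt2$ for $i\in[k]$. The rule allows each ad to be played at most once per block. The action $0$ is always feasible, and rewards lie in $\{\pm1\}$. The stationary instance has parameter $\theta^0=-\mathbf e_0/4$.

For the drifting instances, independently draw a uniform $m$-element set $\mathcal S\subseteq[S]$, uniform indices $i_j\in[k]$, and uniform signs $\sigma_j$. On block $\mathcal I_j$, use the parameter
$$\theta^0+\tfrac34\sigma_j\mathbf e_{i_j}\mathbf 1\{j\in\mathcal S\}.$$
Every realization lies in $\mathbb B$ and has path length at most $3m/2\le P$.

*The drift is invisible.* Condition on $\mathcal S$ and $(i_j)$. Until ad $i_j$ is played in block $j$, the likelihood of the history does not involve $\sigma_j$, so this sign remains uniform. After that play, the ad is unavailable for the rest of the block. Consequently, every reward has conditional mean $\langle a_t,\theta^0\rangle\le0$ given $(\mathcal H_{t-1},a_t)$. The history therefore has its stationary law, and it is independent of $\mathcal S$ and $(i_j)$.

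Let $N_j$ count the ads played in block $j$. Each has gap $1/(4\sqrt2)$ in the stationary instance, so $\sum_j\mathbb EN_j\le6B$.

*Good actions remain feasible.* Fix $t\in\mathcal I_j$. Consider the event that $j\in\mathcal S$, that ad $i_j$ is still feasible in round $t$, and that $\sigma_j=1$. By the preceding step, it has probability at least $\frac m{2S}(1-\mathbb EN_j/k)$. On this event the benchmark earns $1/(2\sqrt2)$, and it never earns less than zero. Moreover,
$$\sum_j|\mathcal I_j|\,\frac{\mathbb EN_j}k\le\frac{12TB}{Sk}\le\frac T2.$$
The learner's expected total reward is at most zero. The average regret over the drifting instances is thus at least $mT/(8\sqrt2S)\ge cT\min\{1,dP/B\}$, and some deterministic path has at least this regret. ∎

**Corollary 2.** *(a) Algorithm 2 with $B=d\sqrt T$ has regret $O(\lambda^5R_\star(P))$ on $\mathsf A$, simultaneously for all $P\le dT^{1/4}$.*

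*(b) Every policy with $R^{\mathsf A}_\pi(0)\le\kappa d\sqrt T$ satisfies*
$$R^{\mathsf A}_\pi(P)\ge c\min\Big\{T,\ \frac1\kappa\Big(\frac{P}{dT^{1/4}}\Big)^{2/3}(dT)^{2/3}P^{1/3}\Big\}.$$

*(c) Fix $d$. For every sequence of policies $(\pi_T)$, there are budgets $P(T)=o(T)$ such that $\limsup_TR^{\mathsf A}_{\pi_T}(P(T))/T>0$.*

*Proof.* Parts (a) and (b) follow from Theorems 3 and 4 and the identity
$$\sqrt T\,P=\big(P/(dT^{1/4})\big)^{2/3}(dT)^{2/3}P^{1/3}.$$
For (c), take $P(T)=0$ if $R^{\mathsf A}_{\pi_T}(0)$ is not $o(T)$. Otherwise take $P(T)=R^{\mathsf A}_{\pi_T}(0)/d$ in Theorem 4. ∎

**Remark 2 (Bandit-over-Bandit).** The bounds $\widetilde O(T^{3/4}+T^{2/3}P^{1/3})$ and $\widetilde O(T^{3/4}(1+P)^{1/4})$ are impossible on $\mathsf A$, and hence on $\mathsf F$. Either would give $B=\widetilde O(T^{3/4})$. Theorem 4 then forces linear regret at $P=T^{4/5}$, where both bounds are sublinear. The usual BOB analysis does not apply because the tuning chosen in one block changes the decision sets of later blocks.

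## 5. Conclusion

We characterized the cost of an unknown path length for linear bandits with an oblivious parameter path and adaptive decision sets. In each of two models, a one-parameter family of algorithms matches every policy at all path lengths at once, up to logarithmic factors. When eligibility responds to rewards, optimality at one drift level forces a polynomial loss at larger ones. When it responds only to actions, adaptation is free up to $P=dT^{1/4}$.

Two questions remain. First, Algorithm 2 relies on the rule not seeing audit rewards, and we do not know whether one policy can attain both trade-offs without being told the class. Second, our lower bounds use the fact that a mixture of binary reward distributions is determined by its mean. The trade-offs could differ under Gaussian noise of known variance.

## Appendix A. Technical Lemmas

**Lemma 4 (Kiefer and Wolfowitz 1960).** *Every nonempty compact $\mathcal A\subset\mathbb R^d$ carries a finitely supported distribution satisfying (3).*

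This is the existence of a G-optimal design in the span of $\mathcal A$, followed by Cauchy–Schwarz.

**Lemma 5.** *There is a deterministic online forecaster, depending only on $d$ and $T$, that outputs $f_s:\mathbb B\to[-1,1]$ before seeing the $s$th example and has the following property. For all $N\le T$, all examples $(a_s,r_s)\in\mathbb B\times[-1,1]$, and all $v_1,\dots,v_N\in\mathbb B$ of path length at most $P$,*
$$\sum_{s=1}^N\Big[(f_s(a_s)-r_s)^2-(\langle a_s,v_s\rangle-r_s)^2\Big]\le C\lambda\big(d+(dNP^2)^{1/3}\big).$$

*Proof.* We use the Vovk–Azoury–Warmuth forecaster (Cesa-Bianchi and Lugosi 2006, Theorem 11.8). For labels in $[-1,1]$ and features with Gram matrix $K$, its square-loss regret against any fixed vector $w$ is at most $\|w\|^2+\log\det(I+K)$. Clipping its predictions to $[-1,1]$ preserves this bound.

For each $(i,n)\in[T]^2$, define an expert that predicts zero outside $\mathcal I=\{i,\dots,i+n-1\}$. Inside $\mathcal I$, it runs the clipped forecaster and represents an action $a$ at the $s$th position of $\mathcal I$ by
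$$\Big(a,\ \sqrt{d/n}\,\big(a\mathbf 1\{J\in\mathcal J(s)\}\big)_J\Big).$$
Suppose $\mathcal I\subseteq[N]$, and let $P_{\mathcal I}$ be the comparator's path length on $\mathcal I$. By (2), applied within $\mathcal I$, the fixed vector $w=(v_i,\sqrt{n/d}\,(c_J)_J)$ reproduces the comparator's predictions there. It satisfies $\|w\|^2\le1+\lambda nP_{\mathcal I}^2/d$.

The Gram matrix is $K_0+K_1$, corresponding to the two parts of the feature. Here $K_0$ has rank at most $d$ and trace at most $T$, and $\operatorname{tr}K_1\le d\lambda$. By concavity of $\log\det$,
$$\log\det(I+K_0+K_1)\le\log\det(I+K_0)+\operatorname{tr}K_1\le2d\lambda.$$
The expert's regret on $\mathcal I$ is therefore at most $3\lambda d+\lambda|\mathcal I|P_{\mathcal I}^2/d$.

Combine the $T^2$ experts by fixed share (Herbster and Warmuth 1998). That is, predict with the exponentially weighted average, at rate $1/8$, over sequences of experts. The prior starts uniformly and, at each step, resamples uniformly with probability $1/T$. The square loss is $\frac18$-exp-concave on $[-1,1]$, so the regret against a sequence is at most $8$ times the logarithm of its inverse prior mass. A sequence with $m$ segments has prior mass at least $T^{-3m}/e$, and so costs at most $C\lambda m$.

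Let $k=\max\{1,\lceil(NP^2/d^2)^{1/3}\rceil\}$, and let $V_s$ be the path length of $v_1,\dots,v_s$. Group the indices by the value of $\lfloor kV_s/P\rfloor$, using a single group if $P=0$. This gives at most $k+1$ intervals, each with $P_{\mathcal I}\le P/k$. Following the corresponding experts bounds the total regret by
$$C\lambda\Big(dk+\frac{NP^2}{dk^2}\Big)\le C\lambda\big(d+(dNP^2)^{1/3}\big).\qquad∎$$

## Appendix B. The Lower Bound for a Fixed Decision Set

The following is the standard block construction, as in Cheung et al. (2022), written for bounded rewards.

**Lemma 6.** *For every policy $\pi$ and every $P\ge0$,*
$$R^{\mathsf F}_\pi(P)\ge R^{\mathsf A}_\pi(P)\ge\tfrac1{10}\max\Big\{d\sqrt T,\ \min\{T,(dT)^{2/3}P^{1/3}\}\Big\}.$$

*Proof.* Fix $\Delta\in(0,\frac15]$ and let $S=\lceil25T\Delta^2/d^2\rceil\le T$. Use the fixed decision set $\{\pm d^{-1/2}\}^d$ and rewards in $\{\pm1\}$. On block $\mathcal I_j$, the parameter is $\Delta\sigma_j/\sqrt d$, where the $\sigma_j\in\{\pm1\}^d$ are independent and uniform.

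Each coordinate in which the signs of $a_t$ and $\sigma_j$ disagree adds $2\Delta/d$ to the gap. Flipping one coordinate of $\sigma_j$ changes the means by $2\Delta/d$, in at most $2T/S$ rounds. By (1), the squared total variation distance is at most $16/75<1/4$. So each sign is wrong with probability at least $1/4$, and the average regret is at least $T\Delta/2$.

The path length is at most $2\Delta(S-1)\le50T\Delta^3/d^2$. The choice $\Delta=d/(5\sqrt T)$ gives $S=1$ and the first bound. For $P>0$, the choice $\Delta=\frac15\min\{1,(d^2P/T)^{1/3}\}$ gives path length at most $P$ and the second bound. ∎
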